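# Uncapacitated Lot Sizing with Backlogging: Variables versus Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull of the $n$-period uncapacitated lot-sizing problem with backlogging has two standard descriptions. That of Küçükyavuz and Pochet uses no additional variables and exponentially many inequalities. The facility location formulation uses $O(n^2)$ of each. We study all linear formulations between these extremes, assuming positive demands. For every fixed $\delta>0$, a formulation with at most $(1-\delta)n$ additional variables needs $n^{\Omega(n)}$ inequalities, whereas $n$ additional variables reduce the number to $O(2^n)$. With $k\ge n$ additional variables, the least number of inequalities is $n^2\,2^{\Theta(n^2/k)}$, up to a constant factor. In particular, order $n^2/\log n$ variables are necessary and sufficient for a formulation of polynomial size.

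**Keywords** Lot sizing · backlogging · extended formulations · additional variables · lower bounds

## 1 Introduction

In the *uncapacitated lot-sizing problem with backlogging* (ULSB), demands $d_1,\dots,d_n$ for one item may be produced early, on time or late, and every period with production incurs a setup. We assume throughout that $d_t>0$ for all $t$. Write $[i,j]=\{i,\dots,j\}$, $a^+=\max\{a,0\}$ and $d_{ij}=\sum_{t\in[i,j]}d_t$, where an empty sum is zero. With setup, production, inventory and backlog variables $x,y,s,r$, the problem is

$$\min\ \sum_{t=1}^n (f_tx_t+c_ty_t+h_ts_t+g_tr_t)$$

$$s_{t-1}-r_{t-1}+y_t=d_t+s_t-r_t,\qquad y_t\le d_{1n}x_t,\qquad t\in[1,n],\tag{1}$$

$$s_0=r_0=s_n=r_n=0,\qquad y,s,r\ge0,\qquad x\in\{0,1\}^n.\tag{2}$$

Let $\mathcal S$ be the convex hull of the solutions to (1)–(2), and let $\mathcal P$ be the linear relaxation. Both have dimension at most $3n-2$.

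Pochet and Wolsey [7] describe $\mathcal S$ by facility location and shortest path formulations, each with order $n^2$ variables. In [8] they show that $O(n)$ variables and $O(n^2)$ constraints suffice when the costs satisfy the Wagner–Whitin condition. Küçükyavuz and Pochet [5] describe $\mathcal S$ in the original variables. To state their result, for $\alpha\in\mathbb R^n_+$ and $\beta,\gamma\in\mathbb R^{n-1}_+$ put

$$\rho(j,t)=\sum_{\ell=j}^{t-1}\beta_\ell\quad(j\le t),\qquad \rho(j,t)=\sum_{\ell=t}^{j-1}\gamma_\ell\quad(j>t).$$

**Proposition 1** (Küçükyavuz and Pochet [5, Theorem 2]) *The set $\mathcal S$ consists of the points of $\mathcal P$ that satisfy, for all $\alpha,\beta,\gamma\ge0$,*

$$\sum_{j=1}^n\alpha_jy_j\le\sum_{j=1}^n\sum_{t=1}^n d_t\big(\alpha_j-\rho(j,t)\big)^+x_j+\sum_{\ell=1}^{n-1}(\beta_\ell s_\ell+\gamma_\ell r_\ell).\tag{3}$$

*Example 1* Let $n=5$, $\alpha=(2,0,1,1,0)$, $\beta=(0,0,1,1)$ and $\gamma=(0,1,0,0)$. Inequality (3) becomes

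$$2y_1+y_3+y_4\le(d_{13}+d_{14})x_1+d_3x_3+d_{34}x_4+r_2+s_3+s_4.\tag{4}$$

The single backlog variable $r_2$ ties two inventory variables together, and the coefficient of $y_1$ exceeds one. □

The family (3) is large, and [5] shows that its facets can have Fibonacci numbers as coefficients. We ask how far it can be shortened by a limited number of additional variables.

A *formulation* of $\mathcal S$ with $k$ additional variables is a finite system of linear equations and inequalities in $(x,y,s,r)$ and $\xi\in\mathbb R^k$ whose solution set projects onto $\mathcal S$. Its coefficients are arbitrary real numbers and may depend on $d$. We count its inequalities, including bounds on variables, but not its equations. Let $m(k)$ be the least number of inequalities in a formulation with at most $k$ additional variables.

**Theorem 1** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following hold for all $n\ge30$ and all positive demands.*

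*(a) If $0<\delta\le1$, $\delta^2n\ge600$ and $k\le(1-\delta)n$, then*

$$\left(\delta^2n/150\right)^{\delta^2n/20}\le m(k)\le n^{3n}.$$

*(b) If $k\ge n$, then*

$$\kappa_1n^2\,2^{\kappa_1n^2/k}\le m(k)\le\kappa_2n^2\,2^{\kappa_2n^2/k}.$$

Table 1 lists the main cases. The first two rows show that $(1-o(1))n$ additional variables are necessary and sufficient to get down to $n^{o(n)}$ inequalities. Theorem 1 also shows that every formulation with $O(n^2)$ inequalities has $\Omega(n^2)$ variables. If more inequalities are allowed, but still polynomially many, a factor of order $\log n$ can be saved in the variables, and no more.

**Table 1** The trade-off for positive demands.

| Additional variables $k$ | Least number of inequalities $m(k)$ |
|---|---|
| $0\le k\le(1-\delta)n$, with $\delta>0$ fixed | $2^{\Theta(n\log n)}$ |
| $n\le k=O(n)$ | $2^{\Theta(n)}$ |
| $n^{2-\varepsilon}$, with $0<\varepsilon<1$ fixed | $2^{\Theta(n^\varepsilon)}$ |
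| $\Theta(n^2/\log n)$ | $n^{2+\Theta(1)}$ |
| $\Omega(n^2)$ | $\Theta(n^2)$ |

Most lower bounds for extended formulations follow Yannakakis [9] and leave the number of variables unrestricted; see Fiorini et al. [4]. The closest earlier work that we know is by Conforti, Di Summa and Faenza [2]. They show that a polynomial-size formulation of the convex hull of two polytopes can require linearly many additional variables. The standard tool for such questions is that eliminating $k$ variables from $m$ inequalities leaves at most $m^{k+1}$ facets. Since $\mathcal S$ has at most $n^{3n}$ facets, this tool can certify only order $n$ variables for polynomial $m$, and order $\log n$ for $m=2^{\Theta(n)}$. Theorem 1 gives the correct orders, $n^2/\log n$ and $n$.

Our proofs start from the slack decomposition of [9]. The averaging step in Section 3 is similar in spirit to the satisfiability coding lemma of Paturi, Pudlák and Zane [6], which Emdin et al. [3] use to trade clauses against auxiliary variables in encodings of parity.

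**Outline.** Section 2 derives the upper bounds, which are short consequences of Proposition 1. Section 3 proves the lower bound in Theorem 1(b). Section 4 proves the lower bound in Theorem 1(a). Section 5 lists what remains open.

## 2 Formulations with Few Variables

We first count the inequalities needed in the original space.

**Proposition 2** *If $n\ge30$, then $m(0)\le n^{3n}$.*

*Proof* The $n^2$ hyperplanes $\alpha_j=\rho(j,t)$ cut the orthant $\mathbb R_+^{3n-2}$ into pointed cones. On each cone the coefficients of (3) are linear in $(\alpha,\beta,\gamma)$, so only the extreme rays of these cones are needed. Each ray is determined by $3n-3$ hyperplanes, chosen among the above and the coordinate hyperplanes of $\beta$ and $\gamma$. The number of rays is therefore at most

$$\binom{n^2+2n}{3n-3}\le\left(\frac{e(n^2+2n)}{3n-3}\right)^{3n-3}\le n^{3n-3}.$$

The relaxation $\mathcal P$ adds at most $6n$ inequalities. □

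Now let $v_j$ be the part of $y_j$ intended for periods $j,\dots,n$. Apply the $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey [1] forward in time to $v$, and backward in time to $y-v$. This gives

$$0\le v_j\le y_j,\qquad j\in[1,n],\tag{5}$$

$$\sum_{j\le\ell}(v_j-d_{j\ell}x_j)^+\le s_\ell,\qquad \ell\in[1,n],\tag{6}$$

$$\sum_{j>\ell}(y_j-v_j-d_{\ell+1,j-1}x_j)^+\le r_\ell,\qquad \ell\in[0,n-1].\tag{7}$$

*Example 1 (cont.)* Constraints (6)–(7) imply

$$\begin{aligned}(v_1-d_{13}x_1)+(v_3-d_3x_3)&\le s_3, & (y_3-v_3)+(y_4-v_4-d_3x_4)&\le r_2,\\ (v_1-d_{14}x_1)+(v_4-d_4x_4)&\le s_4, & 2(y_1-v_1)&\le0.\end{aligned}$$

Their sum is (4). Thus $v_3$ and $v_4$ separate the inventory variables from $r_2$. □

**Theorem 2** *The set $\mathcal S$ consists of the points of $\mathcal P$ for which (5)–(7) has a solution $v$. Consequently, $\mathcal S$ has*

*(i) a formulation with $n$ additional variables and at most $2^{n+2}+8n$ inequalities;*

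*(ii) for every $b\in[1,n]$, a formulation with at most $n+2n\lceil n/b\rceil$ additional variables and at most $2n\lceil n/b\rceil2^b+10n$ inequalities.*

*Proof* Decompose the flow of a solution to (1)–(2) into paths and cycles. Let $\tilde y_{jt}$ be the amount produced in $j$ for the demand of $t$. Then

$$\sum_t\tilde y_{jt}=y_j,\qquad 0\le\tilde y_{jt}\le d_tx_j,\qquad \sum_{j\le\ell<t}\tilde y_{jt}\le s_\ell,\qquad \sum_{t\le\ell<j}\tilde y_{jt}\le r_\ell.\tag{8}$$

Put $v_j=\sum_{t\ge j}\tilde y_{jt}$. The $j$th term of (6) is at most $\sum_{t>\ell}\tilde y_{jt}$, and the $j$th term of (7) is at most $\sum_{t\le\ell}\tilde y_{jt}$. Hence (5)–(7) hold. These constraints are convex, so a suitable $v$ exists for every point of $\mathcal S$.

Conversely, let a point of $\mathcal P$ and a vector $v$ satisfy (5)–(7). The cases $\ell=n$ of (6) and $\ell=0$ of (7) give $v_j\le d_{jn}x_j$ and $y_j-v_j\le d_{1,j-1}x_j$. Distribute $v_j$ over $\tilde y_{jj},\tilde y_{j,j+1},\dots$ in this order, filling each $\tilde y_{jt}$ up to $d_tx_j$. Distribute $y_j-v_j$ over $\tilde y_{j,j-1},\tilde y_{j,j-2},\dots$ in the same way. The two bounds on the terms of (6) and (7) are now equalities, so (8) holds. Multiply

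$$\alpha_j\le(\alpha_j-\rho(j,t))^++\rho(j,t)$$

by $\tilde y_{jt}$, sum over $j$ and $t$, and apply (8). The result is (3). By Proposition 1, the point lies in $\mathcal S$.

A constraint $\sum_j a_j^+\le a_0$ is equivalent to the inequalities $\sum_{j\in U}a_j\le a_0$ for all subsets $U$. Applying this to (6)–(7) gives (i).

For (ii), divide each of the $2n$ sums into at most $\lceil n/b\rceil$ blocks of at most $b$ terms. Bound each block by a new variable, using at most $2^b$ inequalities. Then bound the sum of the new variables by $s_\ell$ or $r_\ell$. □

*Remark 1* In these formulations, all variables other than $x$ have coefficients $0$ or $\pm1$. The choice $b=\lceil\log_2n\rceil$ gives $O(n^2/\log n)$ variables and $O(n^3/\log n)$ inequalities. □

## 3 A Lower Bound on the Number of Variables

We begin with the tools used in both lower bounds.

A *plan* is given by a set $O$ of open periods and an assignment of each demand $t$ to a period $o(t)\in O$. It defines a point $z\in\mathcal S$ in which $x$ is the incidence vector of $O$ and

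$$y_j=\sum_{t:\,o(t)=j}d_t,\qquad s_\ell=\sum_{t:\,o(t)\le\ell<t}d_t,\qquad r_\ell=\sum_{t:\,t\le\ell<o(t)}d_t.$$

Substitution shows that the slack of (3) at $z$ is

$$\sigma(z)=\sum_{t=1}^nd_t\Big[\big(\rho(o(t),t)-\alpha_{o(t)}\big)^++\sum_{j\in O\setminus\{o(t)\}}\big(\alpha_j-\rho(j,t)\big)^+\Big].\tag{9}$$

For $\ell\in[1,n-1]$, let $e^\ell$ be the ray of $\mathcal S$ that raises both $s_\ell$ and $r_\ell$ by one. Put $\sigma(e^\ell)=\beta_\ell+\gamma_\ell$. We call the plans and the rays $e^\ell$ *generators*. A generator $z$ is *tight* if $\sigma(z)=0$.

Fix a formulation with $k$ additional variables and $m$ inequalities, and let $\mathcal Q$ be its solution set. For each plan $z$, fix $\xi(z)$ with $(z,\xi(z))\in\mathcal Q$. For each ray, fix $\xi(e^\ell)$ such that $(e^\ell,\xi(e^\ell))$ is in the recession cone of $\mathcal Q$. This is possible because that cone projects onto the recession cone of $\mathcal S$.

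For an inequality $\varphi$ of the formulation, written $a^\top z+\lambda_\varphi^\top\xi+a_0\ge0$, define

$$\varphi(z)=a^\top z+\lambda_\varphi^\top\xi(z)+a_0\ \text{ on plans},\qquad \varphi(e^\ell)=a^\top e^\ell+\lambda_\varphi^\top\xi(e^\ell)\ \text{ on rays}.$$

All these values are nonnegative.

**Proposition 3** (cf. Yannakakis [9]) *Suppose that an inequality (3) has a tight plan. Then there are multipliers $\mu_\varphi\ge0$ such that $\sigma=\sum_\varphi\mu_\varphi\varphi$ on all generators.*

*Proof* The inequality is valid for $\mathcal Q$. By Farkas' lemma, modulo the equations of the formulation, its slack is a nonnegative combination of the slacks of the formulation plus a nonnegative constant. Evaluation at the lift of a tight plan shows that the constant is zero. Taking linear parts gives the identity on rays. □

We fix one such decomposition for each inequality and call the $\varphi$ with $\mu_\varphi>0$ its *components*. Every component vanishes on every tight generator.

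The next proof shows that, if $m$ is small, many components involve only a few production periods. Many of these components must then be linearly independent.

**Theorem 3** *Let $n\ge4$ and let all demands be positive. If a formulation of $\mathcal S$ has $k$ additional variables and $m$ inequalities, then for every integer $b\ge1$,*

$$(b-1)(3n-1+k)+b\,2^{-b}m\ \ge\ \frac{(n+1)(n-3)}8.\tag{10}$$

*Proof* Let $n'=\lfloor n/2\rfloor$ and $J=[2,n']$. For $j\in J$ and $w\in[n',n]$, let $z^{j,w}$ be the plan with open periods $\{1,j\}\cup[w+1,n]$ in which period 1 serves $[1,j-1]$, period $j$ serves $[j,w]$, and each later period serves itself.

For $U\subseteq J$ and $\ell\in[n',n-1]$, let $I(\ell,U)$ be inequality (3) with $\alpha$ the incidence vector of $U$, $\beta$ the $\ell$th unit vector and $\gamma$ the all-ones vector. By (9), its slack is

$$\sigma(z^{j,w})=\begin{cases}d_{\ell+1,w}&\text{if }j\notin U,\\ d_{w+1,\ell}&\text{if }j\in U.\end{cases}\tag{11}$$

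The first value is positive exactly when $w>\ell$, and the second exactly when $w<\ell$.

Let $J(\varphi)$ be the set of $j\in J$ such that $\varphi(z^{j,w})>0$ for some $w$. Call $\varphi$ *wide* if $|J(\varphi)|\ge b$, and *narrow* otherwise. Given $U$, say that $\varphi$ *covers* the pair $(j,\ell)$ if $j\notin U$, $\varphi$ is a component of $I(\ell,U)$, and $\varphi(z^{j,\ell+1})>0$. By (11) and Proposition 3, every pair in $(J\setminus U)\times[n',n-1]$ is covered.

*Wide inequalities.* Choose $U\subseteq J$ uniformly at random, and fix $\varphi$ and $j\in J(\varphi)$. Suppose that $\varphi$ covers $(j,\ell)$. By (11), $\ell+1$ is the least $w$ with $\varphi(z^{j,w})>0$, so $\ell$ is determined by $\varphi$ and $j$. Also by (11), an element $i\in J(\varphi)$ lies in $U$ exactly when $\varphi(z^{i,w})>0$ for some $w<\ell$. Thus $U\cap J(\varphi)$ is determined as well.

It follows that $\varphi$ covers at most $|J(\varphi)|2^{-|J(\varphi)|}$ pairs in expectation. For wide $\varphi$ this is at most $b2^{-b}$. The expected number of covered pairs is

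$$\tfrac12(n'-1)(n-n')\ge\tfrac18(n+1)(n-3).$$

We can therefore fix $U$ so that narrow inequalities cover at least $(n+1)(n-3)/8-b2^{-b}m$ pairs.

*Narrow inequalities.* Go through $\ell=n-1,n-2,\dots,n'$. For each $\ell$, repeatedly select a narrow $\varphi$ and a pair $(j,\ell)$ that it covers, subject to $j\notin J(\varphi')$ for all $\varphi'$ already selected for this $\ell$. Stop when no selection is possible. If $N$ selections are made in total, narrow inequalities cover at most $(b-1)N$ pairs.

Associate the plan $z^{j,\ell+1}$ with each selection. The selected $\varphi$ is positive on its own plan. It vanishes on the plans of later selections with the same $\ell$, by the selection rule. It also vanishes on the plan $z^{j',\ell'+1}$ of any selection with $\ell'<\ell$, by (11), because $j'\notin U$ and $\ell'+1\le\ell$.

The $N$ selected functions are thus linearly independent. They are affine functions of $(z,\xi(z))$, and these points lie in an affine space of dimension at most $3n-2+k$. Hence $N\le3n-1+k$, and (10) follows. □

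*Proof* [**Proof of Theorem 1(b).**] Since $k\ge n\ge30$, we have $3n-1+k\le4k$, and the right-hand side of (10) is at least $n^2/16$. Take $b=\lceil n^2/(128k)\rceil$. The first term of (10) is then at most $n^2/32$. Using $2^b/b\ge2^{b/3}$, we obtain

$$m(k)\ge\frac{n^2}{32}\,2^{n^2/(384k)}.$$

For the upper bound, use Theorem 2(i) if $k<8n$, noting that $2^n\le2^{8n^2/k}$. If $k\ge8n$, use Theorem 2(ii) with $b=\lceil4n^2/k\rceil$. It needs at most $3n+2n^2/b\le k$ additional variables and $O(n^22^{4n^2/k})$ inequalities. □

*Remark 2* None of the plans $z^{j,w}$ uses backlog. The same proof therefore gives (10) for uncapacitated lot sizing without backlogging. □

## 4 The Threshold at $n$ Additional Variables

Without backlogging, $O(2^n)$ inequalities describe the convex hull in the original space [1]. With backlogging, Theorem 2 reaches this number by spending one variable per period. We now show that almost all of these variables are needed, whatever meaning they are given.

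**Theorem 4** *Let all demands be positive, $0<\delta\le1$ and $\delta^2n\ge600$. Every formulation of $\mathcal S$ with $k\le(1-\delta)n$ additional variables has at least $(\delta^2n/150)^{\delta^2n/20}$ inequalities.*

The proof uses large versions of (4), in which one backlog variable ties together many inventory variables. We choose them according to the given formulation, so that its additional variables can split each of them into only a few parts that matter.

A *relation* is a formal linear combination $R=\sum_z\theta_z[z]$ of generators such that $\sum_z\theta_zz=0$ and the coefficients of the plans sum to zero. Put $\xi(R)=\sum_z\theta_z\xi(z)\in\mathbb R^k$ and $\varphi(R)=\sum_z\theta_z\varphi(z)$. Then

$$\varphi(R)=\lambda_\varphi^\top\xi(R).\tag{12}$$

Consequently, if $\varphi$ vanishes on some relations, it vanishes on every relation whose $\xi$-vector is spanned by theirs. We will enforce at most $k$ relations, at the price of at most one production period each. A constant fraction of the periods will remain free.

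*Proof* [**Proof of Theorem 4.**] Set

$$K=\lceil10/\delta\rceil,\qquad L=\lfloor n/K\rfloor,\qquad M=\lceil\delta L/10\rceil,\qquad N=L-M-3.$$

Since $5K\le55/\delta\le\delta n/10$, we have $KN\ge(1-\delta/10)n-5K\ge(1-\delta/5)n$. Together with $K-1\ge(1-\delta/10)K$, this gives

$$N\ge\frac{\delta n}{15},\qquad \Big(1-\frac\delta{10}\Big)(K-1)N\ge\Big(1-\frac{2\delta}5\Big)n\ge k+\frac{3\delta n}5.\tag{13}$$

*Step 1. Plans and relations.* Divide the first $KL$ periods into $K$ consecutive windows of length $L$. In order of time, window $q$ consists of

- a *depot* $u_q$;
- a set $A_q$ of $M$ *hubs*;
- a *pivot* $p_q$;
- a set $C_q$ of $N$ *sites*;
- a second depot $u_q'$.

The base plan $z^0$ opens all depots and all periods after the last window. Depot $u_q$ serves $[u_q,p_q-1]$, depot $u'_q$ serves $[p_q,u'_q]$, and each period after the last window serves itself. Let $z^q$ be obtained from $z^0$ by assigning demand $p_q$ to $u_q$. For a site $j$, let $z(j;t_1,t_2)$ be obtained from $z^0$ by opening $j$ and assigning all demands in $[t_1,t_2]$ to it.

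For $\ell\in C_q$ and a site $i$ in an earlier window, define

$$E(i,\ell)=\frac{[z(i;1,\ell+1)]-[z(i;1,\ell)]}{d_{\ell+1}}-\frac{[z(i;1,\ell)]-[z(i;1,\ell-1)]}{d_\ell}-[e^\ell].$$

Each quotient moves one unit of production from $u_q'$ to $i$. The first raises $s$ on $[i,\ell]$ and lowers $r$ on $[\ell+1,u_q'-1]$. The second raises $s$ on $[i,\ell-1]$ and lowers $r$ on $[\ell,u_q'-1]$. Their difference is $e^\ell$, so $E(i,\ell)$ is a relation.

For $j\in C_q$ and $a\in A_q$, define

$$\begin{aligned}H(j,a)={}&\frac{[z(j;a+1,j+1)]-[z(j;a+1,j)]}{d_{j+1}}-\frac{[z(j;a,j)]-[z(j;a+1,j)]}{d_a}\\&-\frac{[z^q]-[z^0]}{d_{p_q}}-[e^j]+\sum_{\ell=a}^{p_q-1}[e^\ell].\end{aligned}$$

The three quotients have the following effects.

| Quotient | Unit of production moves | Change in $s$ | Change in $r$ |
|---|---|---|---|
| first | from $u_q'$ to $j$ | $+1$ at $j$ | $-1$ on $[j+1,u_q'-1]$ |
| second | from $u_q$ to $j$ | $-1$ on $[u_q,a-1]$ | $+1$ on $[a,j-1]$ |
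| third | from $u_q'$ to $u_q$ | $+1$ on $[u_q,p_q-1]$ | $-1$ on $[p_q,u_q'-1]$ |

The first minus the other two equals $e^j-\sum_{\ell=a}^{p_q-1}e^\ell$. Thus $H(j,a)$ is also a relation.

We call $i$ the *owner* and $\ell$ the *position* of $E(i,\ell)$. The owner and the position of $H(j,a)$ are both $j$.

*Step 2. A greedy list.* We build a list of relations, starting from the empty list. A relation is *new* if its $\xi$-vector lies outside the span of the $\xi$-vectors of the list. A site is *free* if it owns no relation in the list. For $q=1,\dots,K$, stage $q$ does the following.

1. While some $E(i,\ell)$ with $\ell\in C_q$ and $i$ a free site of an earlier window is new, append one such relation.
2. Go through the hubs $a\in A_q$ in decreasing order. For each $a$, while some $H(j,a)$ with $j\in C_q$ is new, append one such relation.

Let $k_q$ be the number of relations appended in stage $q$. The $\xi$-vectors of the list are linearly independent, so $\sum_qk_q\le k$. By (13), some stage has $k_q\le(1-\delta/10)N$. From now on, let $q$ be the last such stage.

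Choose a hub $a^*\in A_q$ for which the number $D$ of appended relations is smallest. Let $\mathcal R$ be the list just before $a^*$ is processed, and let $\mathcal R'$ consist of the $D$ relations appended for $a^*$. All later relations are discarded.

Let $T$ be the set of sites in $C_q$ that are not the position of a relation in $\mathcal R$. Let $F$ be the set of sites in windows $1,\dots,q-1$ that own no relation in $\mathcal R$. Then

$$|T|\ge\frac{\delta^2n}{150},\qquad D+1\le\frac{10}\delta,\qquad |F|\ge\frac{3\delta n}5.\tag{14}$$

The first bound follows from $|T|\ge N-k_q\ge\delta N/10$ and (13). The second follows from $D\le N/M$ and $N+M\le L$. For the third, every stage after $q$ appends more than $(1-\delta/10)N$ relations. Hence

$$|F|\ge(q-1)N-\Big(k-(K-q)\Big(1-\frac\delta{10}\Big)N\Big)\ge\Big(1-\frac\delta{10}\Big)(K-1)N-k,$$

and (13) applies. Finally, the stopping rules give

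$$\xi(E(i,\ell))\in\operatorname{span}\xi(\mathcal R)\qquad\text{for } i\in F,\ \ell\in C_q,\tag{15}$$

$$\xi(H(j,a^*))\in\operatorname{span}\xi(\mathcal R\cup\mathcal R')\qquad\text{for } j\in C_q.\tag{16}$$

*Step 3. A family of inequalities.* Let $\beta$ be the incidence vector of $T$, and let $\gamma$ be that of $\{a^*\}$. Put $B(w)=|\{\ell\in T:\ell<w\}|$. For each $\tau\in[1,|T|]^F$, let $I_\tau$ be inequality (3) with

$$\alpha_i=\begin{cases}\tau_i&\text{if }i\in F,\\ 1&\text{if }i\in T,\\ B(\ell)&\text{if }E(i,\ell)\in\mathcal R,\\ 0&\text{otherwise.}\end{cases}$$

This is well defined. Indeed, the owner of an $E$-relation in $\mathcal R$ precedes window $q$, was free when chosen, and is never chosen again. Note also that the owner of an $H$-relation in $\mathcal R$ falls in the last case.

The vector $\beta$ is supported on sites and $\gamma$ on hubs. Hence every assignment in the plans $z^0,z^1,\dots,z^K$ has $\rho=0$. Their open periods have $\alpha=0$, so these plans are tight by (9). For the same reasons, $z(j;t_1,t_2)$ is tight whenever

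$$\rho(j,t)\le\alpha_j\ \text{ for }t\in[t_1,t_2],\qquad \rho(j,t)\ge\alpha_j\ \text{ for }t\notin[t_1,t_2].\tag{17}$$

For a site $i$ that precedes window $q$, we have $\rho(i,t)=B(t)$ for all $t$. Therefore

$$z(i;1,w)\text{ is tight whenever }B(w)\le\alpha_i\le B(w+1).\tag{18}$$

We claim that every generator occurring in a relation of $\mathcal R$ is tight.

*Case 1.* ($E(i,\ell)\in\mathcal R$.) Since $\ell\notin T$, we have $\alpha_i=B(\ell)=B(\ell+1)$. Thus (18) applies to $w=\ell-1,\ell,\ell+1$. The ray $e^\ell$ is tight because $\beta_\ell=\gamma_\ell=0$.

*Case 2.* ($H(j,a)\in\mathcal R$.) Here $\alpha_j=\beta_j=0$. Either the relation belongs to an earlier window or $a>a^*$, so $a^*\notin[a,j]$. Hence $\rho(j,t)=0$ for $t\in[a,j+1]$, and (17) applies to the three plans that open $j$. Each ray $e^\ell$ in the relation has $\beta_\ell=\gamma_\ell=0$.

This proves the claim. By (12), every component $\varphi$ of $I_\tau$ satisfies

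$$\lambda_\varphi\perp\operatorname{span}\xi(\mathcal R).\tag{19}$$

*Step 4. A few components account for all of $T$.* Let $j\in T$, so that $\alpha_j=1$. The value $\rho(j,t)$ is zero on $[a^*+1,j]$, equals one for $t\le a^*$ and for $t=j+1$, and is at least one for $t>j+1$. By (17), all plans in $H(j,a^*)$ are tight. So are all its rays except $e^j$ and $e^{a^*}$. Thus every component $\varphi$ of $I_\tau$ satisfies

$$\varphi(H(j,a^*))=\varphi(e^{a^*})-\varphi(e^j).$$

By (12), (16) and (19), there are numbers $\theta_{jR}$, independent of $\varphi$, such that

$$\varphi(e^j)=\varphi(e^{a^*})-\sum_{R\in\mathcal R'}\theta_{jR}\,\varphi(R),\qquad j\in T.$$

As $\varphi$ ranges over the components of $I_\tau$, the nonnegative vectors $(\varphi(e^j))_{j\in T}$ therefore span a space of dimension at most $D+1$. This space contains the all-ones vector, by Proposition 3 and because $\sigma(e^j)=1$ for $j\in T$.

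Choose a set $\Phi_\tau$ of at most $D+1$ components whose vectors form a basis of this space, and let $\psi=\sum_{\varphi\in\Phi_\tau}\varphi$. No coordinate vanishes on the whole basis. Hence

$$\psi(e^j)>0\qquad\text{for all }j\in T.\tag{20}$$

*Step 5. The set $\Phi_\tau$ determines $\tau$.* Write $T=\{\ell_1<\dots<\ell_{|T|}\}$. Fix $i\in F$, and for $w\in[p_q+1,u'_q]$ put

$$\Delta(w)=\frac{\psi(z(i;1,w))-\psi(z(i;1,w-1))}{d_w}.$$

By (12), (15) and (19), we have $\psi(E(i,\ell))=0$ for all $\ell\in C_q$. In other words,

$$\Delta(\ell+1)-\Delta(\ell)=\psi(e^\ell)\ge0,\qquad \ell\in C_q.$$

With (20), this gives

$$\Delta(\ell_1+1)<\Delta(\ell_2+1)<\dots<\Delta(\ell_{|T|}+1).$$

By (18), both $z(i;1,\ell_{\tau_i})$ and $z(i;1,\ell_{\tau_i}+1)$ are tight. Thus $\Delta(\ell_{\tau_i}+1)=0$, and $\tau_i$ is the index of the only zero in this sequence. The sequence depends only on $i$ and $\Phi_\tau$, because the lifts and the set $T$ were fixed before $\tau$ was chosen.

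The map $\tau\mapsto\Phi_\tau$ is therefore injective. The formulation has at most $m^{D+1}$ nonempty sets of at most $D+1$ inequalities, so $m^{D+1}\ge|T|^{|F|}$. By (14),

$$m\ge\left(\frac{\delta^2n}{150}\right)^{3\delta^2n/50}\ge\left(\frac{\delta^2n}{150}\right)^{\delta^2n/20}.\qquad\square$$

Theorem 4 and Proposition 2 prove Theorem 1(a).

**Corollary 1** *For positive demands, formulations of $\mathcal S$ with $n^{o(n)}$ inequalities have at least $(1-o(1))n$ additional variables. Those with $2^{O(n)}$ inequalities have at least $n-O(n/\sqrt{\log n})$.*

*Proof* For the first statement, apply Theorem 4 with each fixed $\delta>0$. For the second, take $\delta=\kappa/\sqrt{\log_2n}$ with $\kappa$ a large constant. If $k\le(1-\delta)n$, then $\log_2m\ge(1-o(1))\kappa^2n/20$. □

The lower bounds also hold for linear programs that only have to give the right optimal value.

**Corollary 2** *Theorems 3 and 4 remain true for any linear system whose projection contains $\mathcal S$ and has the same minimum as $\mathcal S$ for every nonnegative cost vector $(f,c,h,g)$.*

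*Proof* All generators still have lifts. Add $(\max_j\alpha_j)(\sum_jy_j-d_{1n})$ to the slack of (3). This changes no value on a generator and makes the coefficients of all variables nonnegative. The resulting inequality is valid for $\mathcal S$, and hence for the given system. Proposition 3 therefore still holds, and the rest of both proofs is unchanged. □

In particular, the formulation of [8] with $O(n)$ variables and $O(n^2)$ constraints for Wagner–Whitin costs has no counterpart for general nonnegative costs. With $O(n)$ variables, $2^{\Omega(n)}$ inequalities are needed.

## 5 Concluding Remarks

For positive demands, we have determined $\log m(k)$ up to a constant factor for all $k\ge n$, and for $k\le(1-\delta)n$ with $\delta$ fixed. On this scale, the description of Küçükyavuz and Pochet cannot be improved until nearly $n$ variables are added. The obstruction does not come from their Fibonacci facets. The inequalities used in Section 4 have 0–1 inventory coefficients, a single backlog variable, and production coefficients at most $n$.

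Two questions remain. The constants in the exponents of our upper and lower bounds do not match. We also do not know how abruptly $\log m(k)$ falls from order $n\log n$ to order $n$ as $k$ approaches $n$. In particular, it is open whether the factor $\delta^2$ in the exponent of Theorem 4 can be replaced by an absolute constant when $\delta$ is fixed and $n$ is large.
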